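\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\AB}{\mathcal{AB}}
\newcommand{\AV}{\mathcal{AV}}
\newcommand{\oP}{o_{\mathrm{P}}}
\newcommand{\OP}{O_{\mathrm{P}}}
\newcommand{\cvd}{\stackrel{d}{\rightarrow}}
\newcommand{\Proof}[1]{\noindent{\bf Proof#1} $-$ }
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}

\newtheorem{Theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\bf A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR MOVING WINDOW ESTIMATORS OF THE CONDITIONAL TAIL INDEX}

\vspace*{3mm}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace*{4mm}
\noindent{\bf Abstract} $-$ We give a short, self-contained proof of the central limit theorem for the conditional tail index estimators of Gardes and Girard. It rests on the monotonicity of order statistics, R\'enyi's representation and one summation by parts. The theorem is false as originally stated, and we prove it with two amendments, each shown to be unavoidable. The Riemann sums of the squared weight function must converge, and the bandwidth condition must carry a logarithmic factor. This factor can be dropped under the H\"older conditions that Gardes and Girard use to check their hypotheses.

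\section{Introduction}

The tail index of a heavy-tailed variable $Y$ measures how slowly its survival function decays. When $Y$ is observed together with a covariate $x$, the index becomes a function $\gamma(x)$. To estimate it at a point $t$, Gardes and Girard~\cite{GG} keep the $m$ observations whose covariates lie within distance $h$ of $t$, and take a weighted mean of the $k$ upper rescaled log-spacings. Constant weights give a local version of Hill's estimator~\cite{Hill}. Their main result, \cite[Theorem~2]{GG}, is the asymptotic normality of this family.

The proof in~\cite{GG} approximates each log-spacing separately, by means of the exponential regression theorems of~\cite[Theorems~2.1 and~2.2]{BDGS}. It also needs the largest observations to be ranked like the uniform variables that generate them. This point is taken up in~\cite[Proposition~1]{GGL}, under a condition which reads $k^2h\log m\to0$ in the Lipschitz examples of that paper. Random covariates are treated in~\cite{GS} for a smoothed Hill estimator and in~\cite{St} for a moment estimator. Local Hill estimators with time as the covariate are studied in~\cite{HZ} and, for dependent data, in~\cite{LP}.

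Here, no log-spacing is ever approximated. The estimator is written as an integral of the log-excesses over the random threshold. These are bracketed by monotonicity, whatever the ranking of the observations, and the bias follows by dominated convergence. Neither the theorems of~\cite{BDGS}, nor a control of the ranking, nor any empirical process approximation is needed. The tools themselves are known. Integral forms of weighted tail index estimators go back to~\cite{CDM}. The use of R\'enyi's representation~\cite{Renyi} for Hill's estimator is classical, see~\cite[Section~3.2]{HF}, as is conditioning on the threshold. Bracketing a local sample by extreme quantile functions is a device that we recall from~\cite{GS,St}.

We stress that the statement proved here is not literally that of~\cite{GG}, because the latter is false. One counterexample uses constant weights and a regular grid. Another uses exact Pareto data and an irregular weight function. We obtain the original conclusion, with the same centering and variance, after two amendments, and we prove that both are sharp.

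Section~\ref{secdef} recalls the estimators and Section~\ref{secmain} states the results. The counterexamples are described in Section~\ref{secdisc}. All proofs are collected in Section~\ref{secproofs}.

\section{Estimators of the conditional tail index}
\label{secdef}

The covariate takes its values in a metric space $(\mathcal X,d)$. Only upper tails matter, so $Y$ is taken positive. Write $F(.,x)$ for its distribution function given $x$. The model is
\begin{equation}
\label{model}
U(z,x)=\inf\{s:\ F(s,x)\geq 1-1/z\}=z^{\gamma(x)}\ell(z,x),\qquad z>1,
\end{equation}
with $\gamma(x)>0$ and $\ell(.,x)$ slowly varying. It is convenient to work with
\[
Q_x(y)=\log U(e^y,x),\qquad y>0.
\]
This function is non-decreasing and left-continuous, and $Q_x(y)/y\to\gamma(x)$ as $y\to\infty$. A point $t\in\mathcal X$ is fixed throughout, and we set $\gamma=\gamma(t)$ and $Q=Q_t$.

Independent responses are observed at $n$ deterministic design points, which may depend on $n$, as they do in~\cite[Lemma~3]{GG}. Let $h=h_n\to0$ be a positive bandwidth. Denote by $x_1,\dots,x_m$ the $m=m_n$ design points such that $d(x_j,t)\leq h$, and by $X_1,\dots,X_m$ the logarithms of their responses. For any finite list of numbers, the subscript $(i)$ designates the $i$th \emph{largest} one. Given integers $1\leq k=k_n<m$ and a weight function $W$ with $\int_0^1W(s)ds=1$, the estimator of~\cite{GG} is
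\[
\hat\gamma_n=\sum_{i=1}^k W(i/k)\,i\,(X_{(i)}-X_{(i+1)})\Bigg/\sum_{i=1}^kW(i/k).
\]

\section{Main results}
\label{secmain}

We begin with the hypotheses of~\cite{GG}, under their original labels and written on the logarithmic scale.

\paragraph{Assumptions on the conditional distribution.}
\begin{itemize}
\item[{\bf (A.1)}] $F(.,t)$ is continuous.
\item[{\bf (A.2)}] For some $c,y_0>0$ and $\alpha\in(0,1]$, one has $|Q_x(y)/Q(y)-1|\leq c\,d^\alpha(x,t)$ whenever $y\geq y_0$ and $d(x,t)\leq1$.
\item[{\bf (A.3)}] For some $\rho<0$ and some function $B$ tending to zero at infinity,
\[
Q(y+v)-Q(y)=\gamma v+B(y)\psi(v)(1+o(1)),\qquad \psi(v)=\frac{e^{\rho v}-1}{\rho},
\]
as $y\to\infty$, uniformly in $v\geq0$.
\end{itemize}
In the notation of~\cite{GG}, $B(y)=b(e^y,t)$. As in that paper, $B=0$ is allowed. Note that $\psi$ is bounded and $1$-Lipschitz on $[0,\infty)$.

\paragraph{Assumptions on the weights.}
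\begin{itemize}
\item[{\bf (B.1)}] $sW(s)=\int_0^su(r)dr$ on $(0,1]$ for an integrable function $u$, and
\begin{equation}
\label{ug}
\left|k\int_{(j-1)/k}^{j/k}u(r)dr\right|<g\left(\frac{j}{k+1}\right),\qquad j=1,\dots,k,
\end{equation}
where $g$ is positive and continuous on $(0,1)$ and $\int_0^1\max(1,\log(1/s))g(s)ds$ is finite.
\item[{\bf (B.2)}] $\int_0^1|W(s)|^{2+\delta}ds<\infty$ for some $\delta>0$.
\end{itemize}

\paragraph{Assumptions on the sequences.}
\begin{itemize}
\item[{\bf (C)}] $k\to\infty$ and $m/k\to\infty$.
\end{itemize}
With $\tau=\log(m/k)$ and $b_n=B(\tau)$, the rate conditions are
\begin{equation}
\label{rate}
k^{1/2}b_n\to\lambda\in\R\quad\mbox{and}\quad k^{1/2}h^\alpha\to0.
\end{equation}

\noindent Theorem~2 of~\cite{GG} asserts that all of the above imply
\begin{equation}
\label{clt}
k^{1/2}\left(\hat\gamma_n-\gamma-b_n\AB\right)\cvd\mathcal N(0,\gamma^2\AV),
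\end{equation}
where $\AB=\int_0^1W(s)s^{-\rho}ds$ and $\AV=\int_0^1W^2(s)ds$. The two amendments are
\begin{equation}
\label{logc}
k^{1/2}h^\alpha\log(m/k)\to0
\end{equation}
and
\begin{equation}
\label{riem}
\frac1k\sum_{i=1}^kW^2(i/k)\to\AV.
\end{equation}
On the other hand, {\bf (A.1)} will not be used, and {\bf (B.2)} is weakened to $\AV<\infty$. The first theorem describes the log-excesses.

\begin{Theo}
\label{threp}
Under {\bf (A.2)}, {\bf (A.3)}, {\bf (C)} and~(\ref{rate}), the sample can be constructed jointly with independent standard exponential variables $F_1,\dots,F_k$ in such a way that, with $T_i=\sum_{j=i}^kF_j/j$,
\begin{equation}
\label{rep}
\left|X_{(i)}-X_{(k+1)}-\gamma T_i-b_n\psi(T_i)\right|\leq R_n(1+T_i),\qquad i=1,\dots,k,
\end{equation}
where $R_n=\oP(k^{-1/2})+\OP(h^\alpha\tau)$.
\end{Theo}

\noindent Integrating~(\ref{rep}) against $u$ gives the limit law.

\begin{Theo}
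\label{thclt}
Assume {\bf (A.2)}, {\bf (A.3)}, {\bf (B.1)}, {\bf (C)}, (\ref{rate}), (\ref{logc}) and $\AV<\infty$. Then the convergence~(\ref{clt}) holds if and only if~(\ref{riem}) does.
\end{Theo}

\noindent The original bandwidth condition is enough when the increments of $Q_x$ are regular in $x$ as well:
\begin{itemize}
\item[{\bf (A.4)}] For some $c',y_0'>0$, all $x$ close enough to $t$, all $y\geq y_0'$ and all $v\geq0$,
\[
\left|Q_x(y+v)-Q_x(y)-Q(y+v)+Q(y)\right|\leq c'd^\alpha(x,t)(1+v).
\]
\end{itemize}

\begin{Theo}
\label{thnolog}
If {\bf (A.4)} is added to the hypotheses, then Theorem~\ref{threp} holds with $R_n=\oP(k^{-1/2})$, and Theorem~\ref{thclt} holds without condition~(\ref{logc}).
\end{Theo}

\noindent The criterion for {\bf (A.2)} given in~\cite[Lemma~1]{GG} asks that $\gamma(x)-\gamma(t)$ and $\ell(z,x)/\ell(z,t)-1$ be $O(d^\alpha(x,t))$, uniformly for large $z$. In that case,
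\[
Q_x(y)-Q(y)=(\gamma(x)-\gamma)y+O(d^\alpha(x,t))
\]
for $x$ near $t$, so that {\bf (A.4)} holds too. Theorem~\ref{thnolog} thus covers every model satisfying this criterion. In particular, the rate of~\cite[Corollary~2]{GG} is preserved.

\begin{Coro}
\label{cor}
Let $\mathcal X=\R^p$, $\ell=1$, and let $\gamma(.)$ be H\"older continuous with exponent $\alpha$. Take $h=n^{-1/(p+2\alpha)}$ and assume $\liminf m/(nh^p)>0$. Let $k\to\infty$ with $k^{1/2}=o(n^{\alpha/(p+2\alpha)})$. If {\bf (B.1)} and~(\ref{riem}) hold with $\AV<\infty$, then~(\ref{clt}) holds with $b_n=0$.
\end{Coro}

\section{Discussion on the two amendments}
\label{secdisc}

\subsection{The bandwidth}

The proof of~\cite[Theorem~1]{GG} obtains a relative error $\OP(h^\alpha)$ on each $X_{(i)}$ and carries it over to the differences $X_{(i)}-X_{(i+1)}$. This step is not valid: $X_{(k+1)}$ is of order $\tau$, so the absolute errors may be of order $h^\alpha\tau$, and {\bf (A.2)} does not make them cancel. They can indeed produce a bias of that size.

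\begin{prop}
\label{propband}
Let $\mathcal X=[0,1]$, $t=0$ and $W=1$.
\begin{itemize}
\item[(i)] Take the design $\{1/n,2/n,\dots,1\}$, $h=(n\log n)^{-1/4}$ and $k=\lfloor nh^2\rfloor$. There is a model satisfying all the hypotheses of~\cite[Theorem~2]{GG}, with $\alpha=1$ and $B=0$, for which $k^{1/2}(\hat\gamma_n-\gamma)\to+\infty$ in probability.
\item[(ii)] Take any $\alpha\in(0,1]$ and any sequences $h\to0$, $k<m\leq n$ which satisfy {\bf (C)} but not~(\ref{logc}). There are a design and a model satisfying {\bf (A.1)}--{\bf (A.3)}, with $B=0$, for which~(\ref{clt}) fails.
\end{itemize}
\end{prop}

\noindent By (ii), no weaker condition on $(h,k,m)$ can replace~(\ref{logc}) in Theorem~\ref{thclt}.

\subsection{The weights}

Condition~(\ref{riem}) is used in the proof of~\cite[Theorem~2]{GG}, where it is regarded as a consequence of integrability. It is harmless in practice. Under {\bf (B.1)}, $W$ is continuous on $(0,1]$, so~(\ref{riem}) follows by dominated convergence as soon as $|W|$ has a non-increasing square integrable majorant. This covers all the explicit weight functions of~\cite{GG}, which are linear combinations of $1$, $\log s$ and positive powers of $s$. However, the condition is not automatic.

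\begin{prop}
\label{propweight}
Let the responses be standard Pareto, whatever the covariate. There are a design, sequences $h,k$ and a weight function satisfying all the hypotheses of~\cite[Theorem~2]{GG}, as well as~(\ref{logc}), for which~(\ref{clt}) fails.
\end{prop}

\section{Proofs}
\label{secproofs}

We write $Q_j$ for $Q_{x_j}$. Besides standard measure theory and Lyapunov's central limit theorem, the only outside result used is R\'enyi's representation~\cite{Renyi}: if $E_1,\dots,E_m$ are independent standard exponential variables and $E_{(m+1)}=0$, then so are the variables $i(E_{(i)}-E_{(i+1)})$, $i=1,\dots,m$.

\subsection{Preliminary results}

The first lemma removes any need to know how the observations are ranked.

\begin{Lem}
\label{lemorder}
If $z_j=f_j(e_j)$ for $j=1,\dots,m$, with each $f_j$ non-decreasing, then $\min_jf_j(e_{(i)})\leq z_{(i)}\leq\max_jf_j(e_{(i)})$ for all $i$.
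\end{Lem}

\Proof{} At least $i$ indices satisfy $e_j\geq e_{(i)}$, which gives the lower bound. At least $m-i+1$ satisfy $e_j\leq e_{(i)}$, which gives the upper bound.\CQFD

\noindent The second one concerns the step function $T(s)=T_{\lceil ks\rceil}$, with $T_i$ as in Theorem~\ref{threp}.

\begin{Lem}
\label{lemT}
Under {\bf (B.1)} and $k\to\infty$, the function $|u(s)|\log(1/s)$ is integrable, and
\[
\E\int_0^1|u(s)|\,|T(s)-\log(1/s)|\,ds\to0.
\]
\end{Lem}

\Proof{} Take $j=\lceil ks\rceil$ in~(\ref{ug}) and let $k\to\infty$. This gives $|u(s)|\leq g(s)$ at every Lebesgue point of $u$, whence the first claim. Next, $T_i$ has mean between $\log(k/i)$ and $\log(k/i)+1/i$, and variance at most $2/i$. Thus $\E|T(s)-\log(1/s)|$ tends to zero for each $s$ and is at most $1+2\log(1/s)$. Dominated convergence concludes.\CQFD

\noindent Finally, evaluate $Q(y+v+1)-Q(y+v)-\gamma$ by {\bf (A.3)}, once from the base point $y+v$ and once from $y$. Since $\psi(v+1)-\psi(v)=e^{\rho v}\psi(1)$, the comparison gives the familiar relation
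\begin{equation}
\label{rv}
B(y+v)=B(y)(e^{\rho v}+o(1))\quad\mbox{as $y\to\infty$, uniformly in $v\geq0$.}
\end{equation}

\subsection{Proofs of main results}

\Proof{ of Theorem~\ref{threp}} By the quantile transformation, we may take $X_j=Q_j(E_j)$, where $E_1,\dots,E_m$ are independent standard exponential variables. Put $F_i=i(E_{(i)}-E_{(i+1)})$, so that $T_i=E_{(i)}-E_{(k+1)}$. The variable $E_{(k+1)}=\sum_{j>k}F_j/j$ has mean $\tau+O(1/k)$ and variance at most $1/k$. Hence $E_{(k+1)}=\tau+\oP(1)$, and~(\ref{rv}) gives $B(E_{(k+1)})=b_n(1+\oP(1))$. Since $\psi$ is bounded and $b_n=O(k^{-1/2})$, {\bf (A.3)} yields, uniformly in $i\leq k$,
\begin{equation}
\label{iid}
Q(E_{(i)})-Q(E_{(k+1)})=\gamma T_i+b_n\psi(T_i)+\oP(k^{-1/2}).
\end{equation}
By {\bf (A.2)}, there is a constant $K$ such that $|Q_j(y)-Q(y)|\leq Kh^\alpha y$ for all $j$ and all large $y$. Lemma~\ref{lemorder} then shows that, with probability tending to one,
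\begin{equation}
\label{bracket}
|X_{(i)}-Q(E_{(i)})|\leq Kh^\alpha E_{(i)},\qquad i=1,\dots,k+1.
\end{equation}
As $E_{(i)}=\tau+T_i+\oP(1)$, (\ref{iid}) and~(\ref{bracket}) give~(\ref{rep}).\CQFD

\Proof{ of Theorem~\ref{thclt}} Since $(i/k)W(i/k)=\int_0^{i/k}u(s)ds$, telescoping gives, for any numbers $v_1,\dots,v_{k+1}$,
\begin{equation}
\label{abel}
\frac1k\sum_{i=1}^kW(i/k)\,i\,(v_i-v_{i+1})=\int_0^1u(s)\,(v_{\lceil ks\rceil}-v_{k+1})\,ds.
\end{equation}
Likewise, Fubini's theorem gives $\int_0^1u(s)\int_s^1r^{a-1}dr\,ds=\int_0^1W(r)r^adr$ for $a\geq0$. For $a=0$ and $a=-\rho$, this reads
\begin{equation}
\label{fub}
\int_0^1u(s)\log(1/s)ds=1,\qquad\int_0^1u(s)\psi(\log(1/s))ds=\AB.
\end{equation}
Set
\[
\bar W=\frac1k\sum_{i=1}^kW(i/k),\qquad N_n=k^{-1/2}\sum_{i=1}^kW(i/k)(F_i-1).
\]
Identity~(\ref{abel}) with $v_i=T_i$ and $v_{k+1}=0$ shows that $\int_0^1uT=\bar W+k^{-1/2}N_n$. From Lemma~\ref{lemT}, (\ref{fub}) and the Lipschitz property of $\psi$,
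\[
\bar W=\E\int_0^1uT\to1,\qquad\int_0^1u\,\psi(T)=\AB+\oP(1),\qquad\int_0^1|u|(1+T)=\OP(1).
\]
Now apply~(\ref{abel}) with $v_i=X_{(i)}$ and insert~(\ref{rep}):
\[
\bar W\hat\gamma_n=\gamma(\bar W+k^{-1/2}N_n)+b_n(\AB+\oP(1))+R_n\OP(1).
\]
Condition~(\ref{logc}), which is used only here, gives $R_n=\oP(k^{-1/2})$. Therefore
\[
k^{1/2}\bar W\left(\hat\gamma_n-\gamma-b_n\AB\right)=\gamma N_n+\oP(1),
\]
and~(\ref{clt}) is equivalent to $N_n\cvd\mathcal N(0,\AV)$.

The variance of $N_n$ is $V_n=\int_0^1w_n^2$, where $w_n(s)=W(\lceil ks\rceil/k)$ tends to $W(s)$ by continuity. Condition~(\ref{riem}) says that $V_n\to\AV$. If it holds, then $w_n^2\to W^2$ in $L^1$ by Scheff\'e's lemma, so that
\[
\max_{i\leq k}\frac{W^2(i/k)}k\leq\int_0^1|w_n^2-W^2|+\max_{i\leq k}\int_{(i-1)/k}^{i/k}W^2\to0.
\]
Hence $k^{-3/2}\sum_i|W(i/k)|^3=o(V_n)$, and Lyapunov's theorem proves~(\ref{clt}).

Conversely, suppose $N_n\cvd\mathcal N(0,\AV)$. For each $\theta>0$,
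\[
1+\theta^2V_n\leq\prod_{j=1}^k\left(1+\frac{\theta^2W^2(j/k)}k\right)=\left|\E e^{\mathrm i\theta N_n}\right|^{-2}\to e^{\theta^2\AV}.
\]
Letting $\theta\to0$ gives $\limsup V_n\leq\AV$, while $\liminf V_n\geq\AV$ by Fatou's lemma.\CQFD

\noindent The central limit theorem is now established. What follows concerns only the removal of the logarithm and the counterexamples.

\medskip
\Proof{ of Theorem~\ref{thnolog}} In view of the preceding proof, it suffices to obtain~(\ref{rep}) with $R_n=\oP(k^{-1/2})$. We keep $X_j=Q_j(E_j)$ but choose the $F_i$ differently.

Rank the $X_j$, breaking ties by index, and let $S$ be the set of indices of the $k$ largest. Fix a set $A$ of $k$ indices and the values $(E_j)_{j\notin A}$. Then $S=A$ if and only if each $j\in A$ outranks the best index outside $A$. By monotonicity, this means that each $E_j$, $j\in A$, lies in a half-line whose left endpoint $y_j\geq0$ is determined by the fixed values. By lack of memory, given $S$ and $(E_j)_{j\notin S}$, the variables $G_j=E_j-y_j$, $j\in S$, are therefore independent and standard exponential. By R\'enyi's representation, $T_i=G_{(i)}$ has the form required in Theorem~\ref{threp}. Moreover,
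\begin{equation}
\label{cross}
Q_j(y)\leq X_{(k+1)}\ \mbox{ for }y<y_j,\qquad Q_j(y)\geq X_{(k+1)}\ \mbox{ for }y>y_j.
\end{equation}

All the estimates below are uniform in $j\in S$. From {\bf (A.2)}, {\bf (A.3)} and~(\ref{bracket}), uniformly in $y\in[\tau/2,2\tau]$,
\[
Q_j(y)-X_{(k+1)}=\gamma(y-\tau)+\OP(h^\alpha\tau)+\oP(1).
\]
The error is $\oP(\tau)$, so~(\ref{cross}) forces $y_j=\tau+\OP(h^\alpha\tau)+\oP(1)$. We deduce that
\[
B(y_j)=b_n+\oP(k^{-1/2}).
\]
Indeed, along the integers $n$ for which $\tau\leq k^{1/2}$, we have $h^\alpha\tau\to0$ and~(\ref{rv}) applies. Along the others, $B(y_j)$ and $b_n$ are both $\oP(1/\tau)=\oP(k^{-1/2})$, because~(\ref{rv}) with $v=1$ shows that $B$ decays exponentially.

Since $h^\alpha=o(k^{-1/2})$, {\bf (A.3)} and {\bf (A.4)} now give, uniformly in $v\geq0$,
\[
Q_j(y_j+v)-Q_j(y_j)=\gamma v+b_n\psi(v)+(1+v)\,\oP(k^{-1/2}).
\]
Letting $v\downarrow0$, and using~(\ref{cross}) and left-continuity, we get $X_{(k+1)}-Q_j(y_j)=\oP(k^{-1/2})$. It remains to apply Lemma~\ref{lemorder} to the functions $f_j(v)=Q_j(y_j+v)-X_{(k+1)}$ at the points $G_j$, $j\in S$.\CQFD

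\Proof{ of Corollary~\ref{cor}} Here $Q_x(y)=\gamma(x)y$, so {\bf (A.2)}--{\bf (A.4)} hold with $B=0$. Since $nh^p=h^{-2\alpha}=n^{2\alpha/(p+2\alpha)}$, so do {\bf (C)} and~(\ref{rate}). Theorem~\ref{thnolog} applies.\CQFD

\Proof{ of Proposition~\ref{propband}} Let $\phi(v)=\min(\max(v,0),1)$. Given a function $a\geq0$ on $(0,1]$, define $Q_0(y)=y$ and
\[
Q_x(y)=y+x^\alpha a(x)\,\phi(y-1-a(x)),\qquad x\in(0,1].
\]
Each $Q_x$ is continuous and increasing, and $Q_x(y)-y$ is constant for large $y$. Thus~(\ref{model}) holds with $\gamma(.)=1$, and so do {\bf (A.1)} and {\bf (A.3)} with $B=0$. The added term vanishes unless $y>a(x)$. Hence $0\leq Q_x(y)-y\leq x^\alpha y$, which gives {\bf (A.2)}.

Put $D_j=X_j-E_j\geq0$ and $D=\sum_{j\leq m}D_j$. In both cases below, $\min_{j\leq m}a(x_j)\geq\tau+o(1)$. Since $E_{(k+1)}=\tau+\oP(1)$, with probability tending to one $D_j$ vanishes unless $E_j$ is among the $k$ largest. On this event,
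\begin{equation}
\label{ex}
\hat\gamma_n=\frac1k\sum_{i=1}^k(X_{(i)}-X_{(k+1)})=\frac1k\sum_{i=1}^kF_i+\frac Dk,
\end{equation}
with $F_i$ as in the proof of Theorem~\ref{threp}. Setting $\kappa=e^{-1}-e^{-2}$, we have
\begin{equation}
\label{mom}
\E D=\kappa\sum_{j=1}^mx_j^\alpha a(x_j)e^{-a(x_j)},\qquad\mathrm{Var}\,D\leq\E D\cdot\max_{j\leq m}x_j^\alpha a(x_j).
\end{equation}

(i) Take $\alpha=1$ and $a(x)=\log(1/x)$. Here $m=\lfloor nh\rfloor$, $\tau=\log(1/h)+o(1)$ and $k^{1/2}h\sim(\log n)^{-1/2}$, so {\bf (C)} and~(\ref{rate}) hold. The maximum in~(\ref{mom}) is $O(h\tau)$, and
\[
\E D=\kappa\sum_{j=1}^m(j/n)^2\log(n/j)\sim\frac\kappa3\,nh^3\log(1/h)\sim\frac\kappa3\,kh\tau.
\]
By Chebyshev's inequality, $D/k=(\kappa/3+\oP(1))h\tau$. Since $k^{1/2}h\tau\sim(\log n)^{1/2}/4$, the claim follows from~(\ref{ex}).

(ii) Place $m$ design points at $h$ and the others at $1$. Choose a subsequence along which $h<1$ is strictly decreasing and $k^{1/2}h^\alpha\tau\to\mu\in(0,\infty]$. Set $a(h_n)=\log(m_n/k_n)$ for $n$ in this subsequence, and $a=0$ elsewhere. Along the subsequence, (\ref{mom}) gives $D/k=(\kappa+\oP(1))h^\alpha\tau$. By~(\ref{ex}), $k^{1/2}(\hat\gamma_n-1)$ then converges to $\mathcal N(\kappa\mu,1)$ if $\mu$ is finite, and to $+\infty$ otherwise.\CQFD

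\Proof{ of Proposition~\ref{propweight}} Take $t=0$, the design $\{1/n,\dots,1\}$ and $h=n^{-1/2}$, and let $k$ be the largest power of $4$ not exceeding $n^{1/4}$. Then {\bf (A.1)}--{\bf (A.3)}, {\bf (C)}, (\ref{rate}) and~(\ref{logc}) hold with $\alpha=1$ and $B=0$. Let $\chi\geq0$ be a $C^1$ function supported in $[-1,1]$ with $\chi(0)=1$, and put
\[
W(s)=c_0\Big(1+\sum_{r\geq1}3^r\chi\big(64^r(s-4^{-r})\big)\Big),
\]
where $c_0>0$ makes the integral equal to one. The bumps have disjoint supports and $\sum_r(27/64)^r<\infty$, so {\bf (B.2)} holds with $\delta=1$. The function $u(s)=(sW(s))'$ is continuous on $(0,1]$. The integral $\int_0^1\max(1,\log(1/s))|u(s)|ds$ is finite, since the $r$th bump contributes $O(r(3/4)^r)$. As $sW(s)\to0$ at the origin, we have $sW(s)=\int_0^su$.

To complete the verification of {\bf (B.1)}, start from $g=1+|u|$. For each $\eta>0$, by uniform continuity of $u$ on $[\eta/2,1]$, only finitely many pairs of integers $j\leq k$ with $j/(k+1)\geq\eta$ violate~(\ref{ug}). Enumerate all the violating pairs. For the $l$th one, add to $g$ a continuous non-negative spike at $j/(k+1)$, high enough to restore~(\ref{ug}). Make it so narrow that its width and its contribution to the integral in {\bf (B.1)} are both below $2^{-l}$. The sum of the spikes is locally finite on $(0,1)$, so the resulting $g$ is continuous and {\bf (B.1)} holds.

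Finally, for $k=4^r$ we have $W^2(1/k)/k\geq c_0^2(9/4)^r\to\infty$. Thus~(\ref{riem}) fails, and so does~(\ref{clt}) by Theorem~\ref{thclt}.\CQFD

\end{document}
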